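# Exhaustive-Serve-Longest Control for Multi-robot Scheduling: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider $M$ robots serving $N$ queues in slotted time, with independent Bernoulli($p$) arrivals, one-slot service and travel, at most one robot per queue, and holding cost discounted by a factor $\beta$. Merati and Castañón state that the Exhaustive-Serve-Longest (ESL) policy is always optimal in this model. That statement is false, so it has no proof at full strength. Two robots, three locations and five initial tasks give a counterexample at $\beta=0.9$, $p=0.001$. We give a short proof of a corrected theorem: ESL is optimal if $M=1$, if $M=N$, or if $\beta\le 1/(1+\sqrt{1-p})$. We also show that ESL is optimal for all $p,\beta$ exactly when $M\in\{1,N\}$, for all $M,N,p$ exactly when $\beta\le1/2$, and for all $M,N,\beta$ exactly when $p=1$.

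## I. INTRODUCTION

A robot that travels between service locations completes no work on the way. A team of robots must therefore weigh the tasks at hand against those accumulating elsewhere. Our aim is to determine when one natural rule is optimal: finish the current queue, then move to the longest unattended one.

For a single server, this question belongs to the theory of polling systems. Hofri and Ross [2] treat two queues with setup times. Liu, Nain and Towsley [3] establish exhaustive service and longest-queue routing for symmetric systems. Koole [4], [5] obtains structural results for queueing control, including a model with switching costs, by propagating inequalities through value iteration. However, these polling results do not address the division of work among several servers.

Deterministic scheduling shows why that division matters. On parallel machines, splitting a job can shorten a schedule [6], and taking the longest job first need not minimize the makespan [7]. With batch setup times, preemptive minimization of total weighted completion time is NP-hard already on two machines [8]. Grosof, Scully and Harchol-Balter [9, App. E] describe another single-server interchange argument that fails with several servers.

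The closest work is that of Merati and Castañón [1], whose model we use. Their main result [1, Thm. 4] asserts that **ESL (Exhaustive-Serve-Longest)** is optimal for any numbers of robots and locations, any common arrival probability and any discount factor. A later paper [10] relies on [1] to restrict learning to exhaustive policies and to treat ESL as an optimal benchmark.

In this work, we show that [1, Thm. 4] is false whenever $2\le M<N$, for suitable $p$ and $\beta$. We therefore prove a restricted statement: ESL is optimal when $M=1$, $M=N$, or $\beta\le1/(1+\sqrt{1-p})$. The proof consists of two inequalities and needs no delayed trajectories or return times. It uses the inductive method of [4], [5] and the exchange of arrivals between two queues that appears in [1]. We claim no novelty for the conclusion when $M=1$, which is of the type proved in [3], or when $M=N$, where no travel is needed. Our counterexamples adapt the load-balancing effects of [6], [7].

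## II. PROBLEM FORMULATION

This section restates the model of [1] in terms of occupied sets and converts holding cost into a bounded reward.

### A. System description

There are $N$ locations and $M$ robots, with $1\le M\le N$. No two robots may occupy the same location. In each slot $t=0,1,\dots$, a robot **serves** one waiting task at its location, **idles**, or **switches** to another location, which takes the whole slot.

At the end of slot $t$, location $i$ receives $a_i(t)$ tasks. These variables are independent Bernoulli($p$), with $p\in[0,1]$. We write $a$ for a generic arrival vector, $e_i$ for the $i$th unit vector, and $\mathbf 1_B=\sum_{i\in B}e_i$.

### B. State dynamics

The robots are identical, so the state is $z=(S,x)$. Here $S$ is the set of $M$ occupied locations and $x\in\mathbb N_0^N$ lists the queue lengths. An action is a pair $(B,T)$, where $B$ is the set of locations served and $T$ is the next occupied set. It is feasible when

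$$
|T|=M,\qquad B\subseteq S\cap T,\qquad x-\mathbf 1_B\ge0,
$$

and it leads to the state $(T,\,x-\mathbf 1_B+a)$.

Every joint action of [1] gives such a pair. Conversely, a feasible pair is realized by serving on $B$, idling on $(S\cap T)\setminus B$, and moving the robots of $S\setminus T$ bijectively onto $T\setminus S$.

A policy is *exhaustive* if it always takes $B=\{i\in S:x_i>0\}$. It is an *ESL policy* if, in addition, the $K=M-|B|$ remaining robots switch to the $K$ longest unoccupied nonempty locations, with ties broken arbitrarily. If there are fewer than $K$ such locations, all are covered, and the surplus robots stay at or move to empty locations.

### C. Performance criterion

Fix $\beta\in(0,1)$. For a policy $\pi$, which may depend on the history, define the cost and the service reward by

$$
V_\pi(z)=\mathbb E_z^\pi\sum_{t\ge0}\beta^t\sum_i x_i(t),
\qquad
R_\pi(z)=\mathbb E_z^\pi\sum_{t\ge0}\beta^t|B(t)|.
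$$

A policy is *optimal* if it minimizes $V_\pi(z)$ for every $z$. The backlog equals the initial backlog plus arrivals minus services, so

$$
V_\pi(z)=\frac{\sum_i x_i}{1-\beta}+\frac{Np\beta}{(1-\beta)^2}-\frac{\beta}{1-\beta}R_\pi(z).
$$

Minimizing cost is thus the same as maximizing reward. Put $W_0=0$ and

$$
\begin{aligned}
U_n(T,y)&=\mathbb E\,W_n(T,y+a),\\
W_{n+1}(S,x)&=\max_{(B,T)}\bigl\{|B|+\beta U_n(T,x-\mathbf 1_B)\bigr\}.
\end{aligned}
\tag{1}
$$

We call the expression in braces the *value* of the action.

We use the following standard facts about discounted problems with countably many states, finite action sets and bounded rewards [11, Chs. 4 and 6]. The function $W_n$ is the largest expected discounted reward over $n$ slots. The pair $(W_n,U_n)$ converges uniformly to a pair $(W,U)$ that satisfies (1) without subscripts. A policy that always chooses a maximizer in this limiting equation is optimal.

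All these functions are *symmetric*: they are unchanged when the locations are relabeled in both arguments.

## III. EXHAUSTIVE SERVICE AND SWITCH-TO-LONGEST

Throughout this section we assume

$$
M=1,\qquad\text{or}\qquad M=N,\qquad\text{or}\qquad \beta\le\frac1{1+\sqrt{1-p}}.
\tag{2}
$$

We prove two inequalities. The first says that one service now compensates for having one task fewer and one robot misplaced in the next slot. The second says that it helps to move tasks from a longer queue to an occupied shorter one.

**Proposition 1.** *Assume (2). For all $n$, all $y\in\mathbb N_0^N$, all locations $j$, and all occupied sets $T,T'$ with $|T\setminus T'|\le1$,*

$$
\beta U_n(T,y+e_j)\le 1+\beta U_n(T',y).
\tag{3}
$$

*Proof.* **(A) One robot.** Write $s$ for $\{s\}$. We show by induction that, for all $s,s',j,x$,

$$
W_n(s,x+e_j)\le\min\bigl\{W_n(s,x+e_s),\ 1+W_n(s',x)\bigr\}.
\tag{4}
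$$

This is clear for $n=0$. If it holds for $W_n$, then averaging over arrivals gives it for $U_n$.

Consider the state $(s,x+e_j)$. An action that ends at $\ell$ without serving has value $\beta U_n(\ell,x+e_j)\le 1+\beta U_n(s,x)$, by the second bound in (4). Serving, when feasible, has value

$$
1+\beta U_n(s,x+e_j-e_s)\le1+\beta U_n(s,x).
$$

For $j=s$ this is an equality. For $j\ne s$ it is the first bound in (4), applied at $x-e_s\ge0$. Hence

$$
W_{n+1}(s,x+e_j)\le 1+\beta U_n(s,x).
$$

The right side is the value of serving at $(s,x+e_s)$. It is also one plus the value of the action $(\emptyset,\{s\})$ at $(s',x)$. This completes the induction. The second bound in (4), for $U_n$, implies (3).

**(B) The other two cases.** Draw an extra arrival vector $a(-1)$. Start a system $G$ at $(T,y+e_j+a(-1))$ and a system $\Pi$ at $(T',y+a(-1))$, and give them the same arrivals. Let $G$ act optimally for $n$ slots. System $\Pi$ chooses the same next occupied set as $G$. It copies each service of $G$ for which it has both a robot and a task.

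The occupied sets agree from slot $1$ on, so $\Pi$ misses at most $|T\setminus T'|$ services for lack of a robot.

The difference $x^G-x^\Pi$ starts at $e_j$ and never increases. A service missed for lack of a task requires a positive coordinate of this difference, and lowers that coordinate by one. So there is at most one such miss. It occurs at location $j$, in a slot $t$ with $a_j(t-1)=0$. The first slot with this property is $t$ with probability $p^t(1-p)$. Therefore

$$
U_n(T,y+e_j)-U_n(T',y)\le|T\setminus T'|+\frac{1-p}{1-p\beta}.
$$

It remains to bound the right side by $1/\beta$. If $M=N$, then $T=T'$ and the right side is at most $1$. Otherwise, use the equivalence

$$
1+\frac{1-p}{1-p\beta}\le\frac1\beta
\iff (1-p)\beta^2\le(1-\beta)^2,
$$

whose right side is the last condition in (2). ∎

We next need notation for keeping a robot in place. Given an action $(B,T)$ at $(S,x)$ and $i\in S\setminus B$, put $T^i=T$ if $i\in T$. Otherwise $T\setminus S$ is nonempty, and we obtain $T^i$ from $T$ by replacing one element of $T\setminus S$ with $i$. In both cases $B\cup\{i\}\subseteq S\cap T^i$ and $|T\setminus T^i|\le1$.

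**Corollary 1.1.** *Assume (2). At every state $(S,x)$, some maximizer in the limiting equation (1) has $B=\{i\in S:x_i>0\}$.*

*Proof.* Let $(B,T)$ be a maximizer, and suppose that $x_i>0$ for some $i\in S\setminus B$. Apply the limit of (3) with $y=x-\mathbf 1_B-e_i$, $j=i$ and $T'=T^i$. It shows that $(B\cup\{i\},T^i)$ is also a maximizer. Repeat until no such $i$ remains. ∎

**Proposition 2.** *Assume (2). If $i\in S$, $j\ne i$, and $k$ is an integer with $0\le k\le x_j-x_i$, then*

$$
F(S,x)\le F\bigl(S,\,x+k(e_i-e_j)\bigr)
\tag{5}
$$

*for $F=W_n$ and for $F=U_n$, for every $n$.*

*Proof.* The claim holds for $W_0$, and we proceed by induction. We may take $k\ge1$. Write $x'=x+k(e_i-e_j)$.

**(A) From $W_n$ to $U_n$.** Let $a'$ be $a$ with coordinates $i$ and $j$ exchanged, so that $a'$ has the same law as $a$. Then

$$
x'+a'=x+a+k'(e_i-e_j),\qquad k'=k+a_j-a_i,
$$

and $0\le k'\le(x+a)_j-(x+a)_i$. Hence $W_n(S,x+a)\le W_n(S,x'+a')$. Take expectations.

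**(B) From $U_n$ to $W_{n+1}$.** If $j\in S$ and $k=x_j-x_i$, the transfer exchanges two occupied queues, and symmetry gives equality.

In all other cases, take any action $(B,T)$ at $(S,x)$, and put $y=x-\mathbf 1_B$ and $y'=x'-\mathbf 1_B$. Then

$$
y_j-y_i\ \ge\ x_j-x_i-\mathbf 1\{j\in S\}\ \ge\ k,
$$

so $y'=y+k(e_i-e_j)\ge0$. We find an action at $(S,x')$ whose value is at least that of $(B,T)$ at $(S,x)$.

If $i\in T$, the same action works, because $U_n(T,y)\le U_n(T,y')$ by (5).

If $i\notin T$, then $i\notin B$, and $(B\cup\{i\},T^i)$ is feasible at $(S,x')$ because $y'_i\ge1$. Apply (3), and then (5) with $k-1$ in place of $k$:

$$
\beta U_n(T,y)\le1+\beta U_n(T^i,y-e_j)\le1+\beta U_n(T^i,y'-e_i).
$$

Adding $|B|$ gives the required comparison. ∎

**Corollary 2.1.** *Assume (2). If $i\in T$, $j\notin T$ and $y_i\le y_j$, then replacing $i$ by $j$ in $T$ does not decrease $U(T,y)$.*

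*Proof.* Use the limit of (5) with $k=y_j-y_i$, which exchanges the two queue lengths. Then exchange the labels $i$ and $j$. ∎

**Theorem 3.** *If $M=1$, or $M=N$, or $\beta\le1/(1+\sqrt{1-p})$, then every ESL policy is optimal.*

*Proof.* Fix $(S,x)$. By Corollary 1.1 we may take $B=\{i\in S:x_i>0\}$. It remains to choose the $K=M-|B|$ elements of $T$ outside $B$, where $x-\mathbf 1_B$ agrees with $x$. By repeated use of Corollary 2.1, any choice of $K$ longest queues outside $B$ is a maximizer. The nonempty queues outside $B$ are exactly the unoccupied nonempty queues, so ESL makes such a choice. ∎

## IV. COUNTEREXAMPLES AND RESULTS

We now show that assumption (2) cannot be dropped. We treat exhaustive service (§IV-A) and the choice of destination (§IV-B), and then combine the results (§IV-C). In each example, robot $r$ starts at location $r$.

### A. Exhaustive service can be suboptimal

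Table I shows the mechanism when no tasks arrive. ESL leaves one robot to finish the long queue late while the other has nothing to do. Policy $\pi$ starts that queue at once and lets the second robot collect the abandoned task. It saves $\beta^3+\beta^4-\beta$ in cost, which is positive at $\beta=0.9$.

**TABLE I:** Two robots, initial queues $(1,1,3)$, no arrivals. Backlogs are counted at the start of each slot.

| Slot | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| ESL, robot 1 | serve | switch(3) | serve | serve | serve |
| ESL, robot 2 | serve | idle | idle | idle | idle |
| **ESL backlog** | **5** | **3** | **3** | **2** | **1** |
| $\pi$, robot 1 | switch(3) | serve | serve | serve | idle |
| $\pi$, robot 2 | serve | switch(1) | serve | idle | idle |
| **$\pi$ backlog** | **5** | **4** | **3** | **1** | **0** |

**Proposition 4.** *Let $2\le M<N$, and suppose that an integer $w\ge1$ satisfies*

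$$
\Delta:=\beta+\beta^2-1-\beta^{w+1}-\frac{Np\beta}{1-\beta}>0.
$$

*Then no exhaustive policy is optimal. If also $0<p<1$, no exhaustive policy minimizes the cost even from the empty state.*

*Proof.* Start with one task at each of the locations $1,\dots,M$, with $w$ tasks at location $M+1$, and with no others.

Under an exhaustive policy $g$, all robots serve in slot $0$. Location $M+1$ therefore receives no service before slot $2$. A task arriving in slot $t$ contributes at most $\beta^{t+1}$ to the reward. Thus

$$
R_g\le M+\sum_{t=2}^{w+1}\beta^t+\frac{Np\beta}{1-\beta}.
$$

Define $\pi$ as follows. Robot 1 switches to $M+1$ in slot $0$ and serves in slots $1,\dots,w$. The other robots serve in slot $0$. Robot 2 then switches to location 1 and serves there in slot $2$. In all other slots the robots idle. This schedule is feasible for every arrival sequence, and

$$
R_\pi=M-1+\beta^2+\sum_{t=1}^{w}\beta^t\ \ge\ R_g+\Delta.
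$$

Now start $g$ from the empty state, and let $T$ be its occupied set at time $1$. Fix a location outside $T$. With positive probability, the arrivals in each of the slots $0,\dots,w-1$ occur exactly at that location and on $T$. On this event, the state at time $w$ is the one above, up to relabeling. Continuing with $\pi$ on this event strictly improves $g$. ∎

For $M=2$, $N=3$, $w=3$, $\beta=0.9$ and $p=0.001$, we obtain

$$
\Delta=0.71-0.6561-0.027=0.0269>0.
$$

This refutes both Proposition 1 and Theorem 4 of [1]. The proof of that proposition delays one robot by a slot and recovers the slot when the same robot returns to the task it left. It does not cover a competing policy, such as $\pi$, in which another robot removes that task.

### B. The longest queue can be the wrong destination

**Proposition 5.** *Let $M\ge2$, $N\ge M+3$ and $\beta>1/2$. For all sufficiently small $p\ge0$, there is a state from which some exhaustive policy is strictly better than every ESL policy.*

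*Proof.* Choose an integer $m\ge1$ with $\beta^{m+1}<2\beta-1$. Put $x_1=0$, $x_2=1$, and $x_r=2m+3$ for $3\le r\le M$. Give three unoccupied locations the lengths $m+1,m,m$, and leave the rest empty.

Let $g$ be any ESL policy. Let $\pi$ send robot 1 to a queue of length $m$ in slot $0$ and otherwise follow ESL. Then $\pi$ is exhaustive.

Suppose first that no tasks arrive. Under both policies, robot 2 serves in slot $0$, and robots $3,\dots,M$ serve in slots $0,\dots,2m+2$. The three initially unoccupied queues are served in the following intervals of slots:

$$
\begin{aligned}
g&:\quad[1,m+1],\quad[2,m+1],\quad[m+3,2m+2],\\
\pi&:\quad[1,m],\quad[2,m+2],\quad[m+2,2m+1].
\end{aligned}
$$

So the reward of $\pi$ exceeds that of $g$ by

$$
\delta=\beta^{m+1}\bigl(2\beta-1-\beta^{m+1}\bigr)>0.
$$

For general $p$, the probability of an arrival before slot $t$ is at most $Npt$, and the reward in a slot lies in $[0,M]$. Each policy's expected reward is therefore within $\sum_t\beta^tMNpt=MNp\beta/(1-\beta)^2$ of its reward without arrivals. Hence $R_\pi>R_g$ whenever $p<\delta(1-\beta)^2/(2MN\beta)$. ∎

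The multi-robot comparison in [1, Prop. 5] assumes that the other robots stay away from the two queues being compared. Here robot 2 takes the longer one after a single slot.

### C. Results

The preceding examples use light traffic. The next proposition, proved in the Appendix, reaches much higher loads.

**Proposition 6.** *Let $2\le M<N$ and $0\le p<(M-1)/(N-1)$. For all $\beta$ sufficiently close to $1$, no exhaustive policy is optimal.*

This range contains four of the six triples $(M,N,p)$ simulated in [1]. We make no claim about the discount factor used in those simulations.

**Theorem 7.** *In the model of Section II:*

1. *For fixed $M\le N$, ESL is optimal for all $p$ and $\beta$ if and only if $M=1$ or $M=N$.*
2. *For fixed $\beta$, ESL is optimal for all $M,N,p$ if and only if $\beta\le1/2$.*
3. *For fixed $p$, ESL is optimal for all $M,N,\beta$ if and only if $p=1$.*

*Each statement holds whether "ESL is optimal" refers to some ESL policy or to every one.*

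*Proof.* Each of the three conditions implies (2), so Theorem 3 gives sufficiency.

For necessity in part 1, apply Proposition 4 with $\beta=0.9$, $w=3$ and $p=0.003/N$, which again gives $\Delta=0.0269$. For part 2, apply Proposition 5 with $M=2$ and $N=5$. For part 3, given $p<1$, choose $M\ge2$ with $(M-1)/M>p$ and apply Proposition 6 with $N=M+1$. ∎

## V. CONCLUSIONS

The unrestricted optimality theorem for ESL is false. With several robots and at least one spare location, giving up a service now can prevent a robot from running out of work later. Under (2), one immediate service is worth at least that later benefit, and optimality follows from inequalities (3) and (5).

Theorem 7 shows that this guarantee cannot be enlarged by a condition on $(M,N)$ alone, on $\beta$ alone, or on $p$ alone. We have not determined the full set of quadruples $(M,N,p,\beta)$ for which ESL is optimal, and we do not claim that the bound $1/(1+\sqrt{1-p})$ is sharp for $0<p<1$. Our examples are consistent with the good simulated performance of ESL in [1]. A natural next step is to bound its optimality gap when (2) fails.

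## VI. APPENDIX

Here we prove Proposition 6. One robot is sent to a very long queue, while the others keep the remaining queues stable by a periodic patrol.

*Proof of Proposition 6.* **(A) The patrol.** Let $M-1$ robots occupy consecutive locations on the cycle $1,\dots,N-1$. They stay for $h$ slots, serving whenever possible. They then use one slot to shift the occupied block by one position, and repeat. In each period of $c=(N-1)(h+1)$ slots, every location has $b=(M-1)h$ service opportunities. By the assumption on $p$, we can fix $h\ge1$ with $b>pc$.

We bound the backlog by the standard quadratic drift argument. Let $q_k$ be the length of one patrolled queue at time $kc$. Let $\xi_k\le c$ be its number of arrivals in the following period, which has mean $pc$ and is independent of $q_k$. Since $q_{k+1}\le(q_k-b)^++\xi_k$,

$$
\mathbb E q_{k+1}^2\le\mathbb E q_k^2-2(b-pc)\,\mathbb E q_k+b^2+c^2.
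$$

Summing over $k<n$ gives

$$
\sum_{k<n}\mathbb E q_k\le\frac{q_0^2+n(b^2+c^2)}{2(b-pc)}.
$$

Within period $k$, the queue length is at most $q_k+c$. So the total backlog $Y(t)$ at locations $1,\dots,N-1$ satisfies

$$
\sum_{u=0}^{t}\mathbb E Y(u)\le C(t+1)+C',
\qquad
C=(N-1)\Bigl(c+\frac{b^2+c^2}{2(b-pc)}\Bigr).
$$

The finite constant $C'$ depends on the initial lengths of these queues, but $C$ does not. Neither depends on $t$ or $\beta$. Multiplying by $(1-\beta)\beta^t$ and summing over $t$ yields

$$
\sum_{t\ge0}\beta^t\,\mathbb E Y(t)\le\frac{C}{1-\beta}+C'.
\tag{6}
$$

**(B) The comparison.** Fix an integer $L>C$. Start with $L$ tasks at each of the locations $1,\dots,M$, with $w$ tasks at location $N$, and with no others. Under $\pi$, robot $M$ switches to location $N$ in slot $0$ and stays there, serving whenever possible. The other robots patrol as in (A). The constant $C'$ does not depend on $w$.

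Under any exhaustive policy $g$, all robots remain in place during slots $0,\dots,L-1$. Before time $t$, policy $g$ thus completes at most $(t-L-1)^+$ tasks at location $N$, whereas $\pi$ completes at least $\min\{(t-1)^+,w\}$. Discard the nonnegative cost of $g$ at the other locations and use (6):

$$
V_g-V_\pi\ge\sum_{t\ge0}\beta^t\Bigl[\min\{(t-1)^+,w\}-(t-L-1)^+\Bigr]-\frac{C}{1-\beta}-C'.
$$

As $w\to\infty$, the sum increases to $\sum_t\beta^t\min\{(t-1)^+,L\}$, which is at least $L\beta^{L+1}/(1-\beta)$. The limit of the lower bound is therefore at least

$$
\frac{L\beta^{L+1}-C}{1-\beta}-C'.
$$

Since $L>C$, this is positive for all $\beta$ sufficiently close to $1$. For each such $\beta$, a sufficiently large $w$ gives $V_g>V_\pi$ for every exhaustive $g$. ∎
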